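# On the Number of Equality Constrained Subproblems Needed to Solve a Linearly Constrained Convex Program Exactly

Claude

*Autonomous unpublished manuscript*

An algorithm is given for minimizing a differentiable convex function of $n$ variables subject to $l$ linear inequalities of rank $n$. Each subproblem holds some constraint functions at prescribed values, ignores the others, and is assumed to be solved exactly. If some optimal solution has all its nonzero slacks between $e^{-\Lambda}$ and $e^{\Lambda}$, then an exact optimal solution is reached after $O(n^3\log(2n)\log(2l+\Lambda))$ subproblems. The bound is thus doubly logarithmic in the slacks. It needs no condition number, nondegeneracy assumption, or perturbation of the constraints. Only subproblems are counted, and the arithmetic between them may be exponential. For deterministic methods whose searches can be stopped by a blocking constraint, a lower bound shows that the dependence on $\Lambda$ is sharp on a simplex, up to a factor polynomial in $n$, until the count reaches the number of faces.

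## 1. Introduction

We are concerned with the problem

$$\text{P}:\quad \text{minimize } f(x)\quad\text{subject to}\quad Ax\le b,$$

where $f$ is differentiable on $R^n$ and $A$ is a real $l\times n$ matrix of rank $n$ with rows $a_j^t$. The feasible set is denoted by $X$, and the $j$th slack by $s_j(x)=b_j-a_j^tx$. For $x\in X$, let

$$\Lambda(x)=\max\{|\ln s_j(x)|: s_j(x)>0\},$$

an empty maximum being zero.

One class of methods treats P as a sequence of equality constrained problems; see Gill and Murray [10] and Murtagh and Saunders [18]. The basic question about this approach is how many such subproblems are needed. Particular rules can require exponentially many, even for a least distance problem (De Loera, Haddock, and Rademacher [8]). For convex maximization, all pivot rules can (Bach, Disser, Huiberts, and Mosis [1]). For general convex minimization, the best bounds known to us are the randomized subexponential ones that come from abstract frameworks such as Gärtner's [9].

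A second approach relaxes the goal. Bazaraa and Goode [3] treat every constraint with slack at most $c$ as binding. They call $x\in X$ a *$c$-KT point* if $-\nabla f(x)$ is a nonnegative combination of the $a_j$ with $s_j(x)\le c$. Such a point satisfies the Kuhn–Tucker conditions for a perturbed right-hand side. Their algorithm has $c$-KT points as its accumulation points, but no bound on the work is given.

Other results use special properties of the objective. Nutini, Schmidt, and Hare [21] bound the time needed to identify the binding constraints, assuming strong convexity and nondegeneracy. Jiang [13] finds exact minimizers that are rational with bounded size. For linear objectives, Chubanov [5] obtains a strongly polynomial algorithm when the nonzero components of a solution lie in ranges of singly exponential ratio, and Dadush, Végh, and Zambelli [7] obtain bounds logarithmic in a condition number. Strongly polynomial algorithms for all linear programs have recently been announced; see [22] and the work of OpenAI cited there. None of these results covers a general convex $f$. Moreover, a convex quartic with small integer coefficients can already have doubly exponentially small optimal slacks, so that a bound polynomial in $\Lambda$ is exponential in $n$.

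We prove the following.

1. If $f$ is convex, or pseudoconvex with bounded level sets, and $x^*$ is any optimal solution, then P is solved exactly with $O(n^3\log(2n)\log(2l+\Lambda(x^*)))$ subproblems (Theorem 3.1).
2. If $X$ is bounded and $f$ is convex and piecewise polynomial, with integer data, then the count is polynomial in $n$ and in the logarithms of $l$, the degree, and the bit length. It does not depend on the number of pieces (Theorem 4.1).
3. If $f$ is convex, all slacks on $X$ are at most $R$, and some point has all slacks at least $c$, then a $c$-KT point is found with $O(ln^4\log(2n)\log(l+\log(R/c)))$ subproblems (Theorem 4.2).
4. Suppose that a search on a manifold may end at an improving point where it meets a new constraint. Then every deterministic method needs, in the worst case, at least $\min\{2^{l}-1,\lfloor\ln\Lambda/\ln 16l\rfloor\}$ searches for smooth convex functions on a simplex. The same holds for $c$-KT points with $\Lambda=\ln(1/c)$ (Theorem 5.1). The three upper bounds remain valid in this model.

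These results count exactly solved subproblems and do not bound running time. We do not settle whether a bound polynomial in $n$ and $l$ alone is possible when searches are never blocked.

The algorithm descends from the center of gravity method of Levin [14] and Newman [20]. Centerpoints of discrete sets are used in optimization by Basu and Oertel [2]. The idea of shrinking a nonconvex set of candidates with few queries, regardless of arithmetic cost, was suggested by the work of Chen, Li, and Yannakakis [4] on fixed points. Separate treatment of thin directions and the volume of a thickened body appear in contextual search [15, 16]. Two observations drive our bound. First, $O(n\log 2n)$ subproblems exclude all points whose slacks are within 25 percent of those of a given point. Second, doing this at a centerpoint excludes a fraction $1/(n+1)$ of all remaining patterns of slack magnitudes, however far apart they lie.

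The algorithm is stated in Section 2 and analyzed in Section 3. Section 4 treats polynomial objectives and $c$-KT points, and Section 5 gives the lower bound.

## 2. Statement of the Algorithm

For $x\in X$, let $e_j(x)=\lfloor\log_{5/4}s_j(x)\rfloor$, with $e_j(x)=-\infty$ if $s_j(x)=0$. The feasible points with a common vector $(e_1,\dots,e_l)$ form a *cell*. It is an *$N$-cell* if all finite $e_j$ satisfy $|e_j|\le N$.

For $y\in X$, let $J=\{j:s_j(y)=0\}$ and $M=\{x:s_j(x)=0\text{ for }j\in J\}$. Since $A$ has rank $n$,

$$\|d\|_y=\max_{j\notin J}\frac{|a_j^td|}{s_j(y)}$$

is a norm on the subspace $M-y$. Its closed unit ball $B$ satisfies

$$y+B\subset X. \tag{2.1}$$

Finally, put $H(w)=\{x:\nabla f(w)^t(x-w)<0\}$, $\theta=1/(8n)$, and $\eta=1/(160n^3)$.

**Step 0.** Choose $\hat x\in X$. Let $Q=H(\hat x)$ and $N=8l$.

**Step 1.** If $Q\cap X=\emptyset$, stop with $\hat x$. If no $N$-cell meets $Q$, replace $N$ by $N^2$ and repeat this step. Otherwise choose one point of $Q$ in each $N$-cell that meets $Q$, and call these points $x_1,\dots,x_\nu$. Choose $y$ lying in the convex hull of every set of more than $n\nu/(n+1)$ of them. Form $J$, $M$, and $B$ for this $y$.

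**Step 2.** If $Q\cap(y+\frac14B)=\emptyset$, go to Step 1. Otherwise let

$$K=Q\cap(y+\tfrac12B).$$

For each index set $T$ disjoint from $J$, let $V(T)$ be the $|T|$-dimensional volume of the image of $K$ under $x\mapsto(a_j^tx/s_j(y))_{j\in T}$, with $V(\emptyset)=1$. Choose $T$ maximizing $V(T)/\theta^{|T|}$. Let $g$ be the centroid of $K+\eta B$ in $M$, and choose $z\in K$ with $\|z-g\|_y\le\eta$.

**Step 3.** Find a minimizer $w$ of $f$ on the manifold

$$L=\{x:a_j^tx=a_j^tz\text{ for }j\in J\cup T\}. \tag{2.2}$$

**Step 4.** If $f(w)<f(\hat x)$, replace $\hat x$ by $w$. In either case, replace $Q$ by $Q\cap H(w)$ and go to Step 2.

We add some remarks on these steps.

1. The point $y$ exists by Helly's theorem, since any $n+1$ of the sets in Step 1 have a member in common. It lies in $Q\cap X$. The point $z$ exists because the convex set $K+\eta B$ contains its centroid.

2. The set $T$ selects constraint functions along which $K$ is wide. Step 3 holds these fixed and minimizes over the directions in which $K$ is thin. No inequality is imposed, and $w$ may be infeasible. Lemma 3.2 shows that $w$ is feasible whenever it replaces $\hat x$.

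3. Steps 1 and 2 involve only known polyhedra. They take finitely many arithmetic operations, possibly exponentially many. No estimate of $\Lambda$ is required.

The work done with one choice of $y$ will be called a *cycle*.

## 3. Termination with an Optimal Solution

Throughout this section, P has an optimal solution, and $f$ is either convex or pseudoconvex with bounded level sets. In both cases,

$$f(x)<f(w)\quad\text{implies}\quad x\in H(w). \tag{3.1}$$

Theorem 3.1 rests on four lemmas. The first two show that the algorithm is well defined. The other two bound the length of a cycle and the number of cycles.

For $S$ disjoint from $J$ and $j\notin J\cup S$, let $\chi(S,j)$ be the supremum of $|a_j^t(x-x')|/s_j(y)$ over all $x,x'\in K$ with $a_i^tx=a_i^tx'$ for $i\in S$.

**Lemma 3.1.** *The set $T$ of Step 2 has at most $n$ elements, and*

$$\chi(T,j)\le\tfrac18\quad\text{for } j\notin J\cup T,\qquad \chi(T\setminus\{j\},j)\ge\theta\quad\text{for } j\in T.$$

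*Proof.* The volume $V(S\cup\{j\})$ is the integral, over the image of $K$ for $S$, of the length of the chord in coordinate $j$. This length is a nonnegative concave function with supremum $\chi(S,j)$. Comparison with a cone and with a cylinder gives

$$\frac{\chi(S,j)V(S)}{|S|+1}\le V(S\cup\{j\})\le\chi(S,j)V(S). \tag{3.2}$$

Since $V(\emptyset)=1$, the maximizing set has $V(T)>0$. Hence the $a_j$, $j\in T$, are linearly independent, and $|T|\le n$.

Let $j\notin J\cup T$. If $|T|=n$, then $\chi(T,j)=0$. Otherwise $V(T\cup\{j\})\le\theta V(T)$ and (3.2) give $\chi(T,j)\le n\theta=1/8$. For $j\in T$, combine $V(T)\ge\theta V(T\setminus\{j\})$ and $V(T)>0$ with the right-hand inequality in (3.2). ∎

**Lemma 3.2.** *At every execution of Step 3, $L\cap Q\subset y+B$, and $f$ attains its minimum on $L$. After Step 0 and after every execution of Step 4, $\hat x$ is feasible and*

$$\{x\in R^n:f(x)<f(\hat x)\}\subset Q\subset H(\hat x). \tag{3.3}$$

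*Proof.* Suppose that $x\in L\cap Q$ and $\|x-y\|_y>1$. Since $\|z-y\|_y\le\frac12$, the segment from $z$ to $x$ contains a point $x'\in L\cap Q$ with $\|x'-z\|_y=\frac12$. In particular, $\|x'-y\|_y\le1$.

By Step 2, there is a point $q\in Q\cap(y+\frac14B)$. Both $(2q+z)/3$ and $(2q+x')/3$ belong to $K$. Their difference has norm $1/6$ and is annihilated by $a_j^t$ for $j\in J\cup T$. Thus $\chi(T,j)\ge1/6$ for some other index $j$, contrary to Lemma 3.1. This proves that $L\cap Q\subset y+B$.

The minimum on $L$ is attained if the level sets are bounded. Suppose that $f$ is convex and the minimum is not attained. Then the closed convex set $\{x\in L:f(x)\le f(z)\}$ is unbounded, so it contains a ray from $z$ with direction $d\ne0$. The gradient inequality gives $\nabla f(v)^td\le0$ for every $v$. The ray therefore lies in $L\cap Q$, which was just shown to be bounded. This is a contradiction.

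By (3.1), relation (3.3) holds after Step 0. Assume that it holds before Step 4. If $f(w)<f(\hat x)$, then $w\in L\cap Q$, so $w$ is feasible by (2.1). After the update of $\hat x$ we have $f(\hat x)\le f(w)$. By (3.1), intersecting $Q$ with $H(w)$ preserves the first inclusion. The second holds because $H(\hat x)$ is one of the sets whose intersection is $Q$. ∎

**Lemma 3.3.** *A cycle contains at most $4n\ln(160n^3)$ subproblems.*

*Proof.* Let $m=\dim M$, and consider one execution of Steps 2–4. Let $h$ be the restriction of $d\mapsto\nabla f(w)^td$ to $M-y$. If $h=0$, then $H(w)$ misses $M$ and the cycle ends. Otherwise scale $h$ by a positive factor so that $\max_Bh=1$.

Since $w$ minimizes $f$ on $L$,

$$h(d)=\sum_{j\in T}\lambda_j\,\frac{a_j^td}{s_j(y)}$$

for suitable $\lambda_j$, and $h(w-z)=0$. The scaling gives $\sum|\lambda_j|\ge1$, so $|\lambda_j|\ge1/n$ for some $j\in T$. By Lemma 3.1, the range of $h$ on $K-y$ has length at least $\theta/n=1/(8n^2)$.

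Put $E=K+\eta B$, and let $K'$ be the set $Q\cap(y+\frac12B)$ after Step 4. Every $x\in K'$ has $h(x-z)<0$. Since $\|z-g\|_y\le\eta$,

$$K'+\eta B\subset\{x\in E:h(x-g)\le2\eta\}. \tag{3.4}$$

By Grünbaum's theorem [11], each side of a hyperplane through the centroid of a convex body holds at least a fraction $1/e$ of its volume. Hence the part of $E$ with $h(x-g)\le0$ has at most a fraction $1-1/e$ of the volume.

Next let $\omega\ge1/(8n^2)$ be the width of $E$ with respect to $h$. Join any section of $E$ on which $h$ is constant to the two points of the closure of $E$ where $h$ is extreme. The resulting two cones show that the density of $h$, under the uniform distribution on $E$, is at most $m/\omega$. The slab $0\le h(x-g)\le2\eta$ therefore holds at most a fraction $16\eta n^3=1/10$ of the volume. From (3.4),

$$\operatorname{vol}(K'+\eta B)\le\left(1-\tfrac1e+\tfrac1{10}\right)\operatorname{vol}(E)\le\tfrac34\operatorname{vol}(E).$$

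This volume is at most $\operatorname{vol}(B)$ when the cycle begins, and at least $\eta^m\operatorname{vol}(B)$ while $K$ is nonempty. If there are $k+1$ subproblems, then $(3/4)^k\ge\eta^n$. Thus $k\le3.5\,n\ln(160n^3)$, and the bound follows. ∎

**Lemma 3.4.** *At most $(n+1)^2\ln(8lN)$ cycles are performed with a given value of $N$.*

*Proof.* Let $S(p,n)$ be the largest number of sign patterns of $p$ affine functions on $R^n$, with zero allowed as a sign. Adding one function at a time gives

$$S(p,n)\le S(p-1,n)+2S(p-1,n-1),$$

so $S(p,n)\le(2p+1)^n$. The $N$-cells are distinguished by the signs of the $l(2N+3)$ functions $s_j$ and $s_j-(5/4)^i$, where $-N\le i\le N+1$. Hence there are at most $(8lN)^n$ of them.

Consider a cycle that begins with $\nu$ $N$-cells meeting $Q$. Suppose that more than $n\nu/(n+1)$ of them still meet $Q$ when it ends. By the choice of $y$, we can write $y$ as a convex combination $\sum\alpha_ix_i$ of the points chosen in these surviving cells.

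In the cell of each such $x_i$, choose a point $x_i'$ of the final set $Q$, and put $y'=\sum\alpha_ix_i'$. Then $y'\in Q$. Since $x_i$ and $x_i'$ share a cell,

$$|s_j(x_i')-s_j(x_i)|\le\tfrac14s_j(x_i)\qquad\text{for all }j.$$

The slacks are affine, so $|s_j(y')-s_j(y)|\le\frac14s_j(y)$ for all $j$. This says that $y'\in y+\frac14B$, which contradicts the end of the cycle.

Each cycle therefore multiplies the number of $N$-cells meeting $Q$ by at most $n/(n+1)$. A cycle begins only when this number is positive, so there are at most $1+n(n+1)\ln(8lN)$ cycles. ∎

**Theorem 3.1.** *Let $f$ be differentiable, and either convex or pseudoconvex with bounded level sets. Let $A$ have rank $n$, and let $x^*$ be any optimal solution of P. Then the algorithm stops with an optimal solution of P after at most*

$$32\,n(n+1)^2\,\ln(160n^3)\,\ln\bigl(8l+8\Lambda(x^*)\bigr)$$

*subproblems.*

*Proof.* If $Q\cap X=\emptyset$, then $\hat x$ is optimal by (3.3). Conversely, if $\hat x$ is optimal, then $H(\hat x)$ misses $X$, and so does $Q$. Thus, whenever the stopping test fails, $f(x^*)<f(\hat x)$ and $x^*\in Q$.

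Put $N^*=8l+8\Lambda(x^*)$. The point $x^*$ lies in an $N$-cell for every $N\ge N^*$. Hence $N$ is never squared after it reaches $N^*$, and $N\le(N^*)^2$ throughout. Since $N\ge8l$ and $\ln N$ doubles at each change, summing over the values of $N$ used gives

$$\sum\ln(8lN)\le2\sum\ln N\le8\ln N^*.$$

The result now follows from Lemmas 3.3 and 3.4. ∎

## 4. Polynomial Objectives and $c$-KT Points

In this section we obtain two bounds that do not refer to an unknown optimal solution.

We first show how small an optimal slack can be. With the Euclidean norm, let

$$f(x)=\|x\|^4+2\|x\|^2-x_1-\sum_{i=2}^nx_{i-1}^2x_i.$$

The Hessian is at least $(4\|x\|^2+4-6\|x\|)I$, so $f$ is strongly convex. With $x_0=1$ and $x_{n+1}=0$, its minimizer satisfies

$$(4\|x\|^2+4-2x_{i+1})x_i=x_{i-1}^2,$$

and so $0<x_i\le x_{i-1}^2/2$. On the unit cube, therefore, $\Lambda(x^*)\ge(2^n-1)\ln2$.

The behavior cannot be much worse than this, by the following consequence of a theorem of Jeronimo, Perrucci, and Tsigaridas [12, Theorem 1]. Let $n\ge2$, and let a nonempty compact set $Z\subset R^n$ be defined by $m$ polynomial equations and weak inequalities. Suppose that these polynomials, and one more polynomial $p$, have degree at most an even number $d$ and integer coefficients bounded in absolute value by $\Gamma\ge2n+2m$. Then the minimum of $p$ on $Z$ is either zero or has absolute value at least

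$$(16\,\Gamma d^n)^{-n2^nd^n}. \tag{4.1}$$

**Theorem 4.1.** *Let $n,D\ge2$ and $\tau\ge1$. Let $X$ be nonempty and bounded, and let $f$ be convex and differentiable. Suppose that $X$ is covered by sets, each defined by at most $2^\tau$ weak polynomial inequalities, on each of which the partial derivatives of $f$ agree with polynomials. Suppose that all these polynomials have degree at most $D$, and that their coefficients and the entries of $A$ and $b$ are integers of absolute value at most $2^\tau$. Then the algorithm solves P exactly with*

$$O\bigl(n^3\log n\,(n\log D+\log(l\tau))\bigr)$$

*subproblems.*

*Proof.* Let $x^0$ be optimal, and let $Y$ be a covering set that contains it. Let $M^0$ be the manifold defined by the constraints binding at $x^0$. By Cramer's rule, $M^0-x^0$ has a basis of integer vectors $d_i$ with entries at most $n!\,2^{n\tau}$ in absolute value. Put

$$Z=\{x\in X\cap Y\cap M^0:\nabla f(x)^td_i=0\text{ for all }i\}.$$

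This set is compact and contains $x^0$. Each of its points minimizes $f$ on $M^0$, and so is optimal for P. It has a description of the kind required for (4.1), with $d\le D+1$ and $\log\Gamma=O(n\tau+n\log n+\log l)$.

For each $j$, let $x^j$ maximize $s_j$ on $Z$. By (4.1) with $p=-s_j$, either $s_j$ vanishes on $Z$ or $s_j(x^j)\ge\varepsilon$, where

$$\ln\ln(1/\varepsilon)=O(n\log D+\log(l\tau)).$$

The average $x^*$ of $x^1,\dots,x^l$ is optimal, and its nonzero slacks are at least $\varepsilon/l$. Cramer's rule at the vertices of $X$ bounds all slacks above by $\exp O(n\tau+n\log n)$. Theorem 3.1, applied to $x^*$, completes the proof. ∎

The algorithm is not told the pieces or their coefficients, and there may be exponentially many of both.

We turn to the goal set in [3]. The next proof fixes one constraint at a time and chooses the perturbation along the way. A strategy of this type is used for linear programs in [6].

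**Theorem 4.2.** *Let $f$ be convex and differentiable. Suppose that numbers $R$ and $c>0$ are given such that all slacks on $X$ are at most $R$ and some point has all slacks at least $c$. Then a $c$-KT point can be found deterministically with*

$$O\bigl(l\,n^4\log(2n)\log(l+\log(R/c))\bigr)$$

*subproblems.*

*Proof.* Divide the constraints by $R$, so that $R=1$. Since $X$ is bounded, $l>n$. Write $\mathrm P(q)$ for the problem with right-hand side $q$, and $v(q)$ for its optimal value. If $b_j-c\le q_j\le b_j$ for all $j$, every optimal solution of $\mathrm P(q)$ is a $c$-KT point of P. It suffices to solve one such problem.

We maintain an index set $I$, a vector $p$, and a number $r>0$, starting from $I=\emptyset$, $p=b$, and $r=c$. Call $q$ *admissible* if $q_j=p_j$ for $j\in I$ and $p_j-r\le q_j\le p_j$ for $j\notin I$. The admissible set will only shrink, and the following property will be preserved:

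(∗) For each admissible $q$, the constraints in $I$ are binding at every optimal solution of $\mathrm P(q)$.

Put $\delta=r/(8l)$. Obtain $q^0$ from $p$ by subtracting $\delta$ from each component outside $I$. For $k\notin I$, obtain $q^k$ from $q^0$ by subtracting a further $r/2$ from component $k$. All these vectors are admissible.

For $k=0$ and for each $k\notin I$, run the algorithm within the manifold

$$M_I=\{x:a_j^tx=p_j\text{ for }j\in I\},$$

using the constraints $a_j^tx\le q_j^k+\delta$ for $j\notin I$. Keep $N=8l+\lceil\log_{5/4}(1/\delta)\rceil$ fixed, and stop when no $N$-cell meets $Q$. Call the result $x^k$. If $M_I$ is a single point, take that point.

By (∗), an optimal solution of $\mathrm P(q^k)$ lies in $M_I$. Its slacks in this run lie in $[\delta,1]$, so it belongs to an $N$-cell and is not in the final $Q$. By (3.3),

$$f(x^k)\le v(q^k). \tag{4.2}$$

Let $\bar x$ be the average of the $x^k$ over the constraint indices $k\notin I$. Then $a_j^t\bar x\le p_j-4\delta$ for $j\notin I$, so $\bar x$ is feasible for $\mathrm P(q^0)$. If $f(\bar x)\le f(x^0)$, then $\bar x$ solves $\mathrm P(q^0)$ by (4.2), and we stop.

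Otherwise let $x'=(\bar x+x^0)/2$, and choose the constraint index $k\notin I$ with $f(x^k)$ largest. Then

$$f(x')<f(\bar x)\le f(x^k)\le v(q^k),\qquad a_j^tx'\le q_j^0-\delta\quad\text{for }j\notin I.$$

Replace $(I,p,r)$ by $(I\cup\{k\},q^k,\delta)$. Every vector $q$ that is now admissible was admissible before and satisfies $q\le q^k$. Hence $f(x')<v(q)$, while $x'$ satisfies every constraint of $\mathrm P(q)$ other than the $k$th. If that constraint were slack at an optimal solution, a short move toward $x'$ would improve it. Thus (∗) is preserved.

The point $x'$ must violate the $k$th constraint of $\mathrm P(q)$. So $a_k^tx$ is not constant on the old $M_I$, and the dimension of $M_I$ drops. There are therefore at most $n+1$ stages, each with at most $l+1$ runs, and always $\delta\ge c/(8l)^{n+1}$. Lemmas 3.3 and 3.4 give the stated count. ∎

## 5. A Lower Bound for Searches That Can Be Blocked

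In a feasible method, the search on a manifold may be cut short when it meets a new constraint. The following definition models this, treating the search as a black box.

**Definition 5.1.** A *blocking point* of an affine manifold $L$ is a point of $L\cap X$ that is a limit of infeasible points of $L$. A *search* on $L$ returns $w$, $f(w)$, and $\nabla f(w)$, where $w$ is either

(a) a minimizer of $f$ on $L$, or

(b) a blocking point of $L$ whose value is less than that of every feasible point returned earlier.

A *method* learns about $f$ only through searches, and it must succeed for every permissible sequence of answers. It may choose any affine manifolds, including single points, and may perform any computation between searches.

Our algorithm is such a method. Indeed, an answer of type (b) in Step 3 would lie in $L\cap Q$ by (3.3). That set is open in $L$ and is feasible by Lemma 3.2, so it contains no blocking point. The bounds of Sections 3 and 4 therefore hold in this model.

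For the rest of this section, $l=n+1$, and $R^n$ is identified with the hyperplane $\Pi=\{x\in R^l:\sum x_j=1\}$. The feasible set is the simplex $X=\{x\in\Pi:x\ge0\}$, with slacks $x_j$. For $u\in R^l$, $r>0$, and a nonempty index set $F$, let

$$U(u,r,F)=\{x\in R^l:\ 0\le x_j\le e^{u_j+r}\text{ for all }j,\ \ x_j\ge e^{u_j-r}\text{ for }j\in F\}.$$

For a family $\mathcal F$ of such index sets, let $C(u,r,\mathcal F)$ be the intersection of $\Pi$ with the convex cone generated by the sets $U(u,r,F)$, $F\in\mathcal F$. It is a compact convex subset of $X$.

Theorem 5.1 needs two lemmas. The first uses the isolation argument of Mulmuley, Vazirani, and Vazirani [17].

**Lemma 5.1.** *Let $W$ be a nonzero subspace of $R^l$, and let $u\in R^l$ and $r>0$. There are $u'$ with $\|u'-u\|_\infty\le r/2$ and an index set $G$ such that, in the variables $\xi_j=e^{-u_j'}x_j$, the subspace $W$ is given by*

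$$\xi_i=\sum_{j\in G}E_{ij}\xi_j\quad\text{for }i\notin G,\qquad\text{where } |E_{ij}|\le e^{-r/(4l)}.$$

*Proof.* Take a matrix whose columns are a basis of $W$. To each row set $G$ with nonzero maximal minor $\Delta_G$, give the weight $\ln|\Delta_G|-\sum_{j\in G}u_j'$. Choose $u'$ uniformly in the cube $\|u'-u\|_\infty\le r/2$.

Fix all components but the $j$th. The largest weight of a set omitting $j$, minus the largest weight of a set containing $j$, is either infinite or equal to $u_j'$ plus a constant. Its absolute value is therefore less than $r/(4l)$ with probability at most $1/(2l)$.

Hence for some $u'$ this happens for no $j$. For that $u'$, the heaviest set $G$ outweighs every other by at least $r/(4l)$. By Cramer's rule, each $|E_{ij}|$ is the absolute ratio of another scaled maximal minor to that of $G$, and the bound follows. ∎

**Lemma 5.2.** *Let $L\subset\Pi$ be an affine manifold, and suppose that $C(u,r,\mathcal F)$ contains no blocking point of $L$. Suppose that $r'=r/(16l)\ge l$. Then there are $u'$ with $\|u'-u\|_\infty\le r/2$ and a family $\mathcal F'$, obtained by deleting at most one member of $\mathcal F$, such that $L$ misses $C(u',r',\mathcal F')$.*

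*Proof.* Apply Lemma 5.1 to the linear span $W$ of $L$, and put $\mathcal F'=\mathcal F\setminus\{G\}$. Note that $W\cap\Pi=L$. For vectors in $W$,

$$|\xi_j|\le le^{r'}\text{ for }j\in G\quad\text{implies}\quad|\xi_i|\le l^2e^{-3r'}<e^{-r'}\text{ for }i\notin G. \tag{5.1}$$

Suppose that $L$ meets $C(u',r',\mathcal F')$. By Carathéodory's theorem, a common point is a nonnegative combination of at most $l$ generators of the cone. Dividing by the largest coefficient gives a vector of $W$ and a set $F\in\mathcal F'$ such that

$$0\le\xi_j\le le^{r'}\text{ for all }j,\qquad \xi_j\ge e^{-r'}\text{ for }j\in F.$$

By (5.1), $F\subset G$. Since $F\ne G$, there is an index $k\in G\setminus F$.

Move within $W$ by decreasing $\xi_k$ and holding the other components in $G$ fixed. Let $x$ be the last nonnegative vector on this ray. Its components in $F$ are unchanged, and (5.1) still applies to it. Thus

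$$x\in U(u',r'+\ln l,F)\subset U(u,r,F).$$

Vectors just beyond $x$ on the ray have a positive sum and a negative component. Hence $x/\sum x_j$ is a blocking point of $L$ in $C(u,r,\mathcal F)$, contrary to the hypothesis. ∎

**Theorem 5.1.** *Let $X$ be the simplex above, and let $\Lambda\ge1$. Consider the convex $C^\infty$ functions with bounded level sets for which P has a unique optimal solution, with all slacks greater than $e^{-\Lambda}$. Any deterministic method, in the sense of Definition 5.1, that solves P for all these functions needs in the worst case at least*

$$\min\left\{2^l-1,\ \left\lfloor\frac{\ln\Lambda}{\ln16l}\right\rfloor\right\} \tag{5.2}$$

*searches. The same is true if only a $c$-KT point is required, where $c=e^{-\Lambda}$.*

*Proof.* Suppose that a method always finishes within $m$ searches, where $m$ is less than (5.2). We may assume that it makes exactly $m$. We build $f$ in response to its searches, in the manner of the resisting oracles of [19].

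Let $\varphi(t)=0$ for $t\le0$ and $\varphi(t)=\int_0^te^{-1/s}\,ds$ for $t>0$. Put

$$\mu(\alpha,\beta)=\alpha+\varphi(\beta-\alpha).$$

This function is convex, of class $C^\infty$, and nondecreasing in each argument. Moreover, $\mu(\alpha,\beta)\ge\alpha$, with equality exactly when $\beta\le\alpha$.

Start with $f_0(x)=\varphi(\|x\|^2-1)$, $u^0=0$, $r_0=l(16l)^m$, and the family $\mathcal F_0$ of all $2^l-1$ nonempty index sets. Write $r_i=r_0/(16l)^i$ and $C_i=C(u^i,r_i,\mathcal F_i)$. After $i$ searches, the following will hold.

(i) $f_i\ge f_0$ is convex and of class $C^\infty$, and it vanishes on $C_i$.

(ii) The answers $w_1,\dots,w_i$, with their reported values and gradients, are permissible for $f_i$, and all these values are positive.

(iii) $|\mathcal F_i|\ge2^l-1-i$ and $\|u^i\|_\infty+r_i\le r_0$.

Let $L$ be the next manifold. If $C_i$ contains a blocking point of $L$, let $w$ be such a point and put $L'=\{w\}$. Otherwise let $w$ minimize $f_i$ on $L$ and put $L'=L$. A single point has no blocking points, so Lemma 5.2 applies to $L'$ in both cases. It gives $u^{i+1}$ and $\mathcal F_{i+1}$ satisfying (iii), with $C_{i+1}\subset C_i$ and $L'\cap C_{i+1}=\emptyset$.

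By strong separation, there is an affine function $h$ with $h=1$ on $L'$ and $h\le0$ on $C_{i+1}$. Choose $\varepsilon>0$ so that both $\varepsilon$ and $\varepsilon h(w_k)$ are less than $f_i(w_k)$ for all $k\le i$. Put

$$f_{i+1}=\mu(f_i,\varepsilon h),$$

and answer with $w_{i+1}=w$ and the value and gradient of $f_{i+1}$ there.

Property (i) is immediate. The earlier answers remain permissible, because $f_{i+1}\ge f_i$ with equality near each of them. In the first case,

$$f_{i+1}(w)=\varphi(\varepsilon)<\varepsilon,$$

so the new answer is of type (b). In the second case, $f_{i+1}=\mu(f_i,\varepsilon)$ on $L$, so the new answer is of type (a). In both cases its value is at least $\varphi(\varepsilon)>0$. This proves (ii).

After $m$ searches, $\mathcal F_m$ is nonempty. Every vector $x$ with $|\ln x_j-u_j^m|\le r_m$ for all $j$ therefore lies in $C_m$ after division by $\sum x_j$. Among the infinitely many points so obtained, choose $x^*$ different from the output of the method. Its slacks are at least

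$$e^{-2r_0}/l>e^{-3r_0}\ge e^{-\Lambda},$$

since $3r_0\le(16l)^{m+1}\le\Lambda$.

For small $\varepsilon>0$, all the answers are permissible for

$$f(x)=\mu\bigl(f_m(x),\varepsilon\|x-x^*\|^2\bigr).$$

This function is convex and of class $C^\infty$, has bounded level sets, vanishes at $x^*$, and is positive elsewhere. The method has thus failed to solve P.

Finally, let $x$ be a $c$-KT point for this $f$, with $c=e^{-\Lambda}$. If $s_j(x)\le c$, then

$$a_j^t(x^*-x)=s_j(x)-s_j(x^*)<0.$$

Hence $\nabla f(x)^t(x^*-x)\ge0$. By convexity, $f(x)\le f(x^*)$, so $x=x^*$. The output is therefore not a $c$-KT point either. ∎

The number $2^l-1$ in (5.2) is exact when $\Lambda$ is unrestricted. To see this, search the affine hulls of all faces in order of increasing dimension. By induction, the best feasible value found after a face is treated is at most the minimum on that face, and no search is blocked.

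Taking $\ln\Lambda=2^l\ln16l$ in Theorem 5.1 also shows that, for deterministic methods in this model, no bound of the form $\mathrm{poly}(n,l)(\log\Lambda)^{\alpha}$ with $\alpha<1$ is possible. The same applies to $\log\log(1/c)$ in Theorem 4.2.
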